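# SEMIPARAMETRIC MODEL SELECTION WITH EXPONENTIALLY MANY KNOT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criteria $AIC^*$ and $AICC^*$ choose the linear predictors and the spline knots of a partly linear model together. Shi, Wang and Zheng proved their consistency for $o(n)$ candidate knot sets, under two unverified assumptions about the selected fits. We remove these assumptions and the bound on the number of knot sets. We suppose that the $p=O(n^\tau)$ predictors, $\tau<1/2$, are functions of the smoothing variable plus independent sub-Gaussian noise, that a fixed number of them are active, and that the knot class satisfies nonrandom approximation and refinement conditions. If the errors have finite variance and finite Fisher information, the minimizer of either criterion is consistent whenever the candidates have $o(n)$ knots. For arbitrary sub-Gaussian errors, we obtain consistency for up to $2^{k_n}$ candidates with $k_n=o(\sqrt{n\log n})$ knots and total squared approximation error $O(k_n)$. This order is sharp for every such error law that has an atom.

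**Key words.** $AIC$, $AICC$, partly linear model, knot selection, consistency, Fisher information.

## 1 Introduction

A partly linear model keeps the interpretation of regression coefficients while letting one variable act in an unspecified way. The observations satisfy

$$Y_i=X_i'\beta_0+g_0(T_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

with $X_i\in R^p$ and $T_i\in[0,1]$. A spline fit requires two choices: a set $S\subseteq\{1,\dots,p\}$ of predictors, and a knot set $\kappa$ from a class $\Lambda$. Let $\hat\sigma^2$ be the mean squared residual and $N$ the number of spline coefficients. Following a suggestion by a referee of [2], Shi, Wang and Zheng [1] studied

$$AIC^*=n\log\hat\sigma^2+|S|\log n+2N,\qquad AICC^*=AIC^*+\frac{2(N+1)(N+2)}{n-N-2}.$$

Theorem 1 of [1] states that $AIC^*$ selects the support $S_0$ of $\beta_0$ with probability tending to one. It requires fixed $p$, sub-Gaussian errors and $\#(\Lambda)k_n=o(n)$, where $k_n$ bounds the number of knots. This excludes a search over all subsets of a grid, as in [4], unless the grid has $O(\log n)$ points. It also assumes that superfluous predictors change the selected $N$ and the residual sum of squares by only $o_P(\log n)$. These are Assumptions 5 and 6 of [1]. They are supported there by numerical experience, and they essentially postulate that the criterion does not overfit.

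Other work on this problem limits the knot search. Chen and Chen [5] also rely on a condition about a random criterion. Bunea [6] proves consistency from primitive conditions for fixed $p$, with a different penalty and a sieve dimension fixed in advance. Bunea and Wegkamp [7] use two stages. The results of [8] and [9] allow $p$ to grow, with nonrandom knots.

The same limitation appears in the estimation of $\beta_0$. The number of series terms may be comparable to $n$ if the terms are nonrandom [10] or only their number is searched [11]. When the terms themselves are selected, the results of [12] and the recent bounds of [13] give a root-$n$ rate only for fewer than $\sqrt n$ terms. Reuse of the sample is justified in [14] by stability and an $n^{-1/4}$ rate, neither of which is assumed here.

In this paper we treat $AIC^*$ and $AICC^*$ without modification, for random predictors and under the three assumptions of Section 2. For errors with finite variance and finite Fisher information, we prove consistency with $k_n=o(n)$, no bound on $\#(\Lambda)$, and $p=O(n^\tau)$, $\tau<1/2$. We also show that some smoothness of the error law is needed. For sub-Gaussian errors with an atom, the worst-case limit for an exponentially large search is $k_n\asymp\sqrt{n\log n}$.

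The proof rests on three observations.

1. After minimization over the knots, the exponentiated criterion is a quadratic minus a convex function of $\beta$. It can therefore be controlled at nonrandom points. This use of convexity goes back to Pollard [15]; see [16] for a recent application to nonrandom sieves.
2. At a nonrandom point, the selected fit is nearly uncorrelated with the predictors. We prove this with the acceptance rule of Hastings [17], which is used in [18] to construct exchangeable copies of covariates.
3. The penalty $2N$ forces the residuals to be nearly orthogonal to smooth functions. A similar principle underlies undersmoothing in [19].

Section 2 states the results, Section 3 proves them, and Section 4 contains the proofs of the lemmas.

## 2 Main Results

The $T_i$ are nonrandom and may depend on $n$. As in [3], write $X_i=h(T_i)+U_i$. Let $X=H+U$ be the corresponding $n\times p$ matrices, let $h_j$ be the $j$th column of $H$, and put $g=(g_0(T_1),\dots,g_0(T_n))'$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|b\|_0$ for the number of nonzero entries of $b$. The set $S_0$ and the nonzero entries of $\beta_0$ are fixed, and $s_0=|S_0|$.

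Fix a degree $m\ge0$. For a finite set $\kappa\subset[0,1]$, let $\mathcal V_\kappa\subset R^n$ be spanned by the values at the $T_i$ of $1,t,\dots,t^m$ and $(t-u)^m1(t>u)$, $u\in\kappa$. Thus $N=|\kappa|+m+1$. Let $P_\kappa$ be the orthogonal projection on $\mathcal V_\kappa$ and $Q_\kappa=I-P_\kappa$. Then $n\hat\sigma^2$ is the minimum of $\|Q_\kappa(Y-X\beta)\|^2$ over $\beta$ supported in $S$.

The class $\Lambda$ is finite and nonrandom, and its members have at most $k_n\ge1$ points. Put

$$\rho_n=\min_{\kappa\in\Lambda}\|Q_\kappa g\|^2,\qquad L_n=1+\log\#(\Lambda).$$

Let $(\hat S,\hat\kappa)$ minimize the criterion over all $S$ and all $\kappa\in\Lambda$, and let $\hat\beta$ be the resulting least squares estimate. Every result below holds for both $AIC^*$ and $AICC^*$.

**Definition 1** The criterion is consistent if $P(\hat S=S_0)\to1$.

**Definition 2** A random vector $\xi$ is sub-Gaussian with constant $\varphi$ if $E\exp(v'\xi)\le\exp(\varphi\|v\|^2)$ for all $v$. A law on $R$ has finite Fisher information if it has a density $f$ such that $\sqrt f$ is locally absolutely continuous with a square integrable derivative.

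**Assumption 1** The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $U$. The $U_i$ are independent and sub-Gaussian with a fixed constant $\varphi$. The eigenvalues of $\Sigma=n^{-1}EU'U$ are at least a fixed $\lambda>0$, and $p=O(n^\tau)$ for some $0\le\tau<1/2$.

**Assumption 2** $k_n=o(n)$ and $\rho_n=o(n)$.

**Assumption 3** There are constants $\alpha>1/2$ and $c$, and positive integers $q_n$, with the following properties. Each $\kappa\in\Lambda$ has, for every integer $1\le\ell\le q_n$, a refinement $\kappa[\ell]\in\Lambda$ such that

$$\kappa[\ell]\supseteq\kappa,\qquad |\kappa[\ell]|\le|\kappa|+c\ell,\qquad \max_j\|Q_{\kappa[\ell]}h_j\|^2\le cn\ell^{-2\alpha}. \tag{2.1}$$

The class $\Lambda^*=\{\kappa[q_n]:\kappa\in\Lambda\}$ satisfies

$$q_n^{-2\alpha}\Big\{\max_{\kappa\in\Lambda^*}\|Q_\kappa g\|^2+\min\big(n,\ p\,\#(\Lambda^*)\big)\Big\}\to0. \tag{2.2}$$

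**Theorem 1** *Under Assumptions 1–3, the criterion is consistent in each of the following cases:*

(a) *the errors have finite Fisher information;*

(b) *the errors are sub-Gaussian and $L_n(k_n+L_n+\rho_n)=o(n\log n)$.*

Case (a) places no bound on $\#(\Lambda)$. It includes normal, Laplace and logistic errors, and $t$ errors with more than two degrees of freedom. The rate condition in (b) is automatic when $\#(\Lambda)$ grows polynomially, in particular under the cardinality condition of [1]. The range $\tau<1/2$ is the usual one for a $\log n$ penalty in linear regression [20].

**Remark 1** Assumption 3 does not involve the data. If the components of $h$ are polynomials of degree at most $m$, for example constants, it holds for every class: take $\kappa[\ell]=\kappa$ and $q_n$ large.

For general $h$, let $\Xi_k$ consist of the $i/k$ sample quantiles of the design, $0<i<k$. Suppose that $\Xi_k$ has mesh at most $C/k$ in $[0,1]$ for all $k\le k_n$, where $k_n\to\infty$ and $k_n=o(n)$. Let the components of $h$ be uniformly Hölder of order $\alpha\in(1/2,m+1]$, and let $g_0$ be Hölder of order $\gamma\in(0,m+1]$. Splines of mesh $\delta$ approximate these functions uniformly within $C\delta^\alpha$ and $C\delta^\gamma$ respectively [21, Chapter 6]. Consider the classes

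1. $\{\Xi_k:1\le k\le k_n\}$;
2. all subsets of $\Xi_{k_n}$;
3. all unions of a subset of $\Xi_{k_n}$ with up to $k_n$ further knots, chosen freely from any finite set (so that the knot bound is $2k_n$).

In the first class, take $q_n=\lfloor k_n/2\rfloor$ and $\Xi_k[\ell]=\Xi_{k\lceil\ell/k\rceil}$. In the other two, take $q_n=k_n$ and add to $\kappa$ every $\lceil k_n/\ell\rceil$th point of $\Xi_{k_n}$. This gives (2.1).

Assumptions 2 and 3 then hold for all three classes if $nk_n^{-2\alpha}\to0$. In particular, $k_n=\lfloor n/\log n\rfloor$ works without knowledge of $\alpha$ or $\gamma$. For the first two classes it also suffices that $k_n^{-2\alpha}(nk_n^{-2\gamma}+pk_n)\to0$.

**Remark 2** Assumption 3 cannot simply be omitted. Take $p=1$, $\beta_0=0$, $h=g_0$ and a single knot set with $\rho_n/\sqrt{n\log n}\to\infty$ and $\rho_n=o(n)$. Then $X'Q_\kappa Y=\rho_n+O_P(\sqrt n)$. The superfluous predictor lowers the residual sum of squares by the order of $\rho_n^2/n$, and is selected.

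The next theorem gives conditions under which the usual least squares standard errors remain valid, for fixed $\beta_0$, after the search. A subscript $0$ on $X$ or $\Sigma$ denotes restriction to $S_0$.

**Theorem 2** *Suppose that the conditions of Theorem 1(a) hold, that $s_0\ge1$, and that $\max_{\kappa\in\Lambda}\|Q_\kappa h_j\|^2=o(n)$ for $j\in S_0$. Then*

$$\sqrt n\,\Sigma_0^{1/2}(\hat\beta-\beta_0)_{S_0}\longrightarrow N(0,\sigma^2I)$$

*in distribution. Moreover, $\hat\sigma^2\to\sigma^2$ and $n^{-1}X_0'Q_{\hat\kappa}X_0-\Sigma_0\to0$ in probability.*

For the classes of Remark 1, the extra condition holds after discarding the knot sets whose mesh exceeds a number that tends to zero arbitrarily slowly.

**Theorem 3** *Let the error law have mean zero and finite positive variance, and let $k_n=o(n)$. Suppose that, for some real $a$,*

$$\frac{k_n\vartheta_n^{2m+2}}{\sqrt{n\log n}}\to\infty,\qquad\text{where }\ \vartheta_n=P\big(|\varepsilon_1-a|\le\sqrt{\log n/n}\big). \tag{2.3}$$

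*Then there are a design with $p=1$, $\beta_0=0$, $g_0=h=0$, and a class with $\#(\Lambda)\le2^{k_n}$, for which Assumptions 1–3 hold and $P(\hat S=S_0)\to0$.*

Theorems 1(b) and 3 immediately give a sharp threshold.

**Corollary** *Fix a nondegenerate sub-Gaussian error law with an atom, and let $k_n=o(n)$. Consider all models and classes that satisfy Assumptions 1–3, $\#(\Lambda)\le2^{k_n}$ and $\rho_n=O(k_n)$. If $k_n=o(\sqrt{n\log n})$, the criterion is consistent in all of them. If $k_n/\sqrt{n\log n}\to\infty$, it is inconsistent in at least one.*

The existence of a density is not enough for Theorem 1(a) either. If $f(x)\propto|x|^{\delta-1}$ on $[-1,1]$, with $0<\delta<1/(2m+2)$, then (2.3) holds for $k_n=\lfloor n/\log n\rfloor$.

**Remark 3** Our predictors are random, whereas [1] conditions on them and postulates the behavior of the selected fits. The two sets of hypotheses are therefore not nested. Our results concern the global minimizer, not the output of a stepwise search. We do not determine the exact class of error laws for which Theorem 1(a) holds.

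## 3 Proof of Theorems

Assumptions 1–3 are in force for the lemmas, and $n$ is large. Constants $C$ may change from line to line. The factors $o_P(1)$ and $O_P(1)$ never depend on $b$ or $S$.

Let $\mathrm{pen}(N)$ be the spline penalty in either criterion, and set

$$w_\kappa=\exp\big[\{\mathrm{pen}(|\kappa|+m+1)-\mathrm{pen}(k_n+m+1)\}/n\big].$$

Since $k_n=o(n)$, the slope of $\mathrm{pen}$ lies in $[0,3]$ on the relevant range. With $\omega_n=3k_n/n$ it follows that

$$1-\omega_n\le w_\kappa\le1,\qquad 0\le1-\frac{w_\kappa}{w_{\kappa'}}\le\frac{3(|\kappa'|-|\kappa|)}n\quad(\kappa\subseteq\kappa'). \tag{3.1}$$

Define

$$F(y)=\min_{\kappa\in\Lambda}w_\kappa\|Q_\kappa y\|^2,\qquad M(b)=F(g+\varepsilon-Xb),\qquad M_0(b)=F(g+\varepsilon-Ub).$$

Up to an additive constant, the criterion minimized over the knots equals

$$\mathcal C(S)=n\log\min\{M(\beta-\beta_0):\ \mathrm{supp}\,\beta\subseteq S\}+|S|\log n. \tag{3.2}$$

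For $z\in R^n$, let $\kappa(z)$ attain $F(g+z)$, with ties broken by a fixed ordering of $\Lambda$. Put

$$A_\kappa(z)=z-w_\kappa Q_\kappa(g+z),\qquad A(z)=A_{\kappa(z)}(z).$$

Finally, let $\Pi(z)$ be the largest norm of the projection of $z$ on one of the spaces $\mathcal V_\kappa+\mathrm{span}(g)$, $\kappa\in\Lambda$. The following lemmas are proved in the Appendices.

**Lemma 1** *We have $\Pi(\varepsilon)=o_P(\sqrt n)$, $\sup_{\|b\|=1}\Pi(Ub)=o_P(\sqrt n)$ and $\|U'U/n-\Sigma\|=o_P(1)$. For sub-Gaussian errors, $\Pi(\varepsilon)^2=O_P(k_n+L_n)$.*

**Lemma 2** *For every $z$,*

$$\|A(z)\|\le2\Pi(z)+2\sqrt{\rho_n}+3\sqrt{\omega_n}\|z\|.$$

*Moreover, $M(0)/n\to\sigma^2$ in probability.*

**Lemma 3** *Let the errors have finite Fisher information. Fix $b\ne0$ and put $Z=\varepsilon-Ub$. For every measurable $\Psi:R^n\to R^n$ and every $x>0$, with probability at least $1-3e^{-x}$,*

$$|\langle\Psi(Z),Ub\rangle|\le C\|\Psi(Z)\|\big(\sqrt n\|b\|^2+\sqrt x\|b\|\big).$$

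*The constant $C$ depends only on $\varphi$ and the error law.*

**Lemma 4** *Uniformly in $b\in R^p$,*

$$M_0(b)-M_0(0)=-2b'U'\varepsilon+\|Ub\|^2+o_P(1)\{n\|b\|^2+\mu_n\|b\|_0\},$$

*where $\mu_n=\log(ep)$ in case* (a) *of Theorem 1 and $\mu_n=\log n$ in case* (b).

**Lemma 5** *Uniformly in $b\in R^p$,*

$$M(b)-M_0(b)=o_P(1)\{n\|b\|^2+\|b\|_0\log n\}.$$

*If $p$ is fixed and $\max_\kappa\|Q_\kappa H\|^2=o(n)$, the factor $\log n$ may be omitted.*

**Lemma 6** *There is a constant $\theta<1$ such that, with probability tending to one,*

$$(b'U'\varepsilon)^2\le\theta\sigma^2\,|S\setminus S_0|\,(\log n)\,nb'\Sigma b$$

*for all $S\supsetneq S_0$ and all $b$ supported in $S$.*

**Proof of Theorem 1** Since $M(0)=M_0(0)$, Lemmas 1, 4 and 5 give

$$M(b)-M(0)=-2b'U'\varepsilon+\{1+o_P(1)\}nb'\Sigma b+o_P(1)\|b\|_0\log n. \tag{3.3}$$

By (3.2), $\mathcal C(S_0)\le n\log M(0)+s_0\log n$.

**Step 1** Let $S\supsetneq S_0$ and $t=|S\setminus S_0|$. The vector $b=\beta-\beta_0$ is supported in $S$, so $\|b\|_0\le(s_0+1)t$. Insert Lemma 6 in (3.3) and minimize the resulting quadratic in $(nb'\Sigma b)^{1/2}$. This gives

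$$M(b)-M(0)\ge-\{\theta+o_P(1)\}\sigma^2t\log n.$$

Now $t\log n\le p\log n=o(n)$, and $M(0)/n\to\sigma^2$. Hence

$$\mathcal C(S)-\mathcal C(S_0)\ge\{1-\theta-o_P(1)\}\,t\log n.$$

With probability tending to one, this is positive for all such $S$.

**Step 2** Let $S\not\supseteq S_0$. Then $\|b\|\ge\beta_*:=\min_{j\in S_0}|\beta_{0j}|$. Since $E\|U'\varepsilon\|^2=O(np)$, the first and last terms on the right of (3.3) are $o_P(1)n\|b\|^2$. With probability tending to one, therefore, $M(b)\ge M(0)+\lambda\beta_*^2n/2$ for all such $b$, and

$$\mathcal C(S)-\mathcal C(S_0)\ge n\log\{1+\lambda\beta_*^2/(4\sigma^2)\}-s_0\log n>0.$$

The two steps cover every $S\ne S_0$. ∎

**Proof of Theorem 2** By Theorem 1 we may work on the event $\hat S=S_0$. There $\hat b=\hat\beta-\beta_0$ minimizes $M$ among vectors supported in $S_0$. Delete the other columns; this preserves Assumptions 1–3 and makes $p=s_0$ fixed. Lemmas 1, 4 and 5 now give

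$$M(b)-M(0)=-2b'U'\varepsilon+nb'\Sigma_0b+o_P(1)(1+n\|b\|^2).$$

The inequality $M(\hat b)\le M(0)$ yields $\hat b=O_P(n^{-1/2})$. With $\tilde b=\Sigma_0^{-1}U'\varepsilon/n$, the inequality $M(\hat b)\le M(\tilde b)$ then yields

$$n(\hat b-\tilde b)'\Sigma_0(\hat b-\tilde b)=o_P(1).$$

The vectors $U_i\varepsilon_i$ are independent and centered, with uniformly integrable squared norms. Lindeberg's theorem applied to $\tilde b$ gives the normal limit.

Next, $\hat\sigma^2=M(\hat b)/(nw_{\hat\kappa})\to\sigma^2$. Finally, $\|Q_{\hat\kappa}X-U\|\le\|Q_{\hat\kappa}H\|+\|P_{\hat\kappa}U\|=o_P(\sqrt n)$, which together with Lemma 1 proves the last assertion. ∎

**Proof of Theorem 3** Take $T_i=i/n$, and let $X_i=U_i$ be independent symmetric signs. Thus $Y=\varepsilon$.

**Step 1: the class.** Call $m+1$ distinct knots lying strictly between two neighboring design points a *break*. To the right of a break, its truncated powers span all polynomials of degree at most $m$. A spline whose knots form breaks is therefore, on the design, an arbitrary polynomial between consecutive breaks.

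Form $K=\lfloor k_n/(2m+2)\rfloor$ consecutive blocks of $2m+3$ design points, starting at $T_1$. Each candidate has a break after every block. In every block it has one more break, just before or just after the middle point. There are $2^K$ candidates, all with the same number $2(m+1)K\le k_n$ of knots. Assumptions 1–3 hold.

Each block is split into groups of $m+1$ and $m+2$ points. The smaller group is interpolated. The larger one contributes $\langle d,y\rangle^2/\|d\|^2$ to $\|Q_\kappa y\|^2$, where $d$ has entries $(-1)^i\binom{m+1}i$ at distance $i=0,\dots,m+1$ from the middle point, on the side of that group. Both choices of $d$ have the same norm and have entries summing to zero.

**Step 2: favorable blocks.** Let $\kappa$ minimize $\|Q_\kappa\varepsilon\|$, with ties broken in each block by a fixed rule. In a given block, let $d$ be the vector chosen by $\kappa$, let $d^*$ be the other one, and let $x$ be the middle error. Put $t=\sqrt{\log n/n}$, and fix $c_0>0$ with $P(|\varepsilon_1-a|\ge c_0)>0$.

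Call the block favorable if $|x-a|\ge c_0$, its other errors are within $t$ of $a$, and

$$\langle d,U\rangle=0,\qquad\langle d^*,U\rangle=2\,\mathrm{sign}(x-a).$$

Given the errors, some sign pattern satisfies these two equations: make $U$ constant on the block, except at the outer end of $d^*$. Hence the blocks are independently favorable with probability at least $c_1\vartheta_n^{2m+2}$, for some $c_1>0$. With probability tending to one, at least $c_1K\vartheta_n^{2m+2}/2$ of them are favorable.

**Step 3: the gain.** Put $b=2^{m+2}t$ and $z=\varepsilon-Ub$. In a favorable block, both $\langle d,\varepsilon\rangle$ and $\langle d^*,\varepsilon\rangle$ are within $b/2$ of $x-a$. For large $n$, therefore,

$$|\langle d,z\rangle|\ge|x-a|-b/2,\qquad|\langle d^*,z\rangle|\le|x-a|-3b/2.$$

Switching from $d$ to $d^*$ lowers the contribution of this block by at least $c_0b/(2\|d\|^2)$. Let $\kappa^*$ result from switching in all favorable blocks.

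The vector $Q_\kappa\varepsilon$ is independent of $U$, so

$$\|Q_\kappa z\|^2\le\|Q_\kappa\varepsilon\|^2+O_P(b\sqrt n)+nb^2=\|Q_\kappa\varepsilon\|^2+O_P(\log n).$$

By (2.3), $K\vartheta_n^{2m+2}b/\log n\to\infty$. Thus $\Gamma_n=\|Q_\kappa\varepsilon\|^2-\|Q_{\kappa^*}z\|^2$ satisfies $\Gamma_n/\log n\to\infty$ in probability. Using $-\log(1-u)\ge u$, we conclude that

$$\mathcal C(\emptyset)-\mathcal C(\{1\})\ge n\Gamma_n/\|\varepsilon\|^2-\log n>0$$

with probability tending to one. ∎

## 4 Appendices

We use the following standard facts.

- The unit sphere in dimension $d$ has a $\delta$-net of at most $(1+2/\delta)^d$ points. The maximum of a linear form on this net is at least $1-\delta$ times its maximum on the sphere.
- A scalar sub-Gaussian variable with constant $\varphi$ exceeds $2\sqrt{\varphi x}$ with probability at most $e^{-x}$.
- (Bernstein's inequality [22, Theorem 2.10].) Let $\xi_i$ be independent and centered, with $\sum E\xi_i^2\le v$ and $\sum E|\xi_i|^q\le q!\,vB^{q-2}/2$ for all integers $q\ge3$. Then $P(\sum\xi_i>\sqrt{2vx}+Bx)\le e^{-x}$.
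- (Hardy–Littlewood [23, Chapter I].) For $u\in L^2(R)$, the function $u^*(x)=\sup_{v\ne0}|v^{-1}\int_x^{x+v}u|$ belongs to $L^2(R)$.

### Appendix A

**Proof of Lemma 1** Consider $K$ nonrandom subspaces of $R^n$, each of dimension at most $d\ge1$. By $1/2$-nets and a union bound, the largest squared projection on them of a sub-Gaussian vector with a fixed constant is $O_P(d+\log K)$. Applied to the spaces $\mathcal V_\kappa+\mathrm{span}(g)$, this proves the last assertion.

For the other assertions, note that a knot set splits the ordered design into at most $k_n+1$ groups, on each of which a spline is a polynomial. There are at most $(en/k_n)^{k_n}=e^{o(n)}$ such partitions. Hence every $\mathcal V_\kappa+\mathrm{span}(g)$ lies in one of $e^{o(n)}$ spaces of dimension at most $(m+1)(k_n+1)+1=o(n)$.

For unit vectors $u$ and $b$, the variable $u'Ub$ is sub-Gaussian with constant $\varphi$. Taking nets in both $u$ and $b$, and using $p=o(n)$, gives $\sup_{\|b\|=1}\Pi(Ub)=o_P(\sqrt n)$.

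Next write $\varepsilon=\varepsilon^{(1)}+\varepsilon^{(2)}$, where $\varepsilon_i^{(1)}$ is $\varepsilon_i1(|\varepsilon_i|\le B)$ minus its mean. For fixed $B$ this part is sub-Gaussian, so $\Pi(\varepsilon^{(1)})=o_P(\sqrt n)$. Also

$$E\,\Pi(\varepsilon^{(2)})^2\le nE\{\varepsilon_1^21(|\varepsilon_1|>B)\}.$$

Letting $B\to\infty$ gives $\Pi(\varepsilon)=o_P(\sqrt n)$.

Finally, Bernstein's inequality applied to $\sum_i(U_i'v)^2$, for the at most $9^p$ points $v$ of a $1/4$-net, gives $\|U'U/n-\Sigma\|=o_P(1)$. ∎

### Appendix B

**Proof of Lemma 2** Put $\kappa=\kappa(z)$, $\Pi=\Pi(z)$ and $e=P_\kappa z-Q_\kappa g$. Then $e\in\mathcal V_\kappa+\mathrm{span}(g)$ and $Q_\kappa(g+z)=z-e$. Let $\kappa_0$ attain $\rho_n$. Minimality of $\kappa$ and (3.1) give

$$\|z-e\|^2\le(1+2\omega_n)\|z+Q_{\kappa_0}g\|^2.$$

Use $|\langle z,e\rangle|\le\Pi\|e\|$ and $|\langle z,Q_{\kappa_0}g\rangle|\le\Pi\sqrt{\rho_n}$ to obtain

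$$(\|e\|-\Pi)^2\le(\Pi+\sqrt{\rho_n})^2+2\omega_n(\|z\|+\sqrt{\rho_n})^2.$$

Thus $\|e\|\le2\Pi+2\sqrt{\rho_n}+\sqrt{2\omega_n}\|z\|$. The first assertion follows because $A(z)=(1-w_\kappa)z+w_\kappa e$.

For $z=\varepsilon$, Lemma 1 gives $\|e\|=o_P(\sqrt n)$. Hence $M(0)=w_\kappa\|\varepsilon-e\|^2=n\sigma^2+o_P(n)$. ∎

### Appendix C

**Proof of Lemma 3** Let $u=(\sqrt f)'$, and put $R=u^*/\sqrt f$ on $\{f>0\}$. The maximal inequality gives $ER(\varepsilon_1)^2<\infty$.

Write $V_i=-U_i'b$, so that $Z_i=\varepsilon_i+V_i$. Let $\tilde V$ be a copy of $V$ independent of $(\varepsilon,U)$. Define

$$\chi_i=\min\Big\{1,\frac{f(Z_i-\tilde V_i)}{f(Z_i-V_i)}\Big\},\qquad W_i=\chi_iV_i+(1-\chi_i)\tilde V_i.$$

We show that $W$ is conditionally sub-Gaussian given $Z$, and that it is close to $V$.

If $\nu_i$ is the law of $V_i$, then $(Z_i,V_i,\tilde V_i)$ has law $f(z-v)\,dz\,\nu_i(dv)\nu_i(d\tilde v)$. Multiplying it by $\chi_i$ gives

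$$\min\{f(z-v),f(z-\tilde v)\}\,dz\,\nu_i(dv)\nu_i(d\tilde v),$$

which is symmetric in $v$ and $\tilde v$. Hence $E(\chi_ie^{tV_i}\mid Z_i)=E(\chi_ie^{t\tilde V_i}\mid Z_i)$ for every real $t$. By convexity, and because $\tilde V_i$ is independent of $Z_i$,

$$E(e^{tW_i}\mid Z_i)\le E\{\chi_ie^{tV_i}+(1-\chi_i)e^{t\tilde V_i}\mid Z_i\}=Ee^{t\tilde V_i}\le e^{\varphi t^2\|b\|^2}.$$

The pairs $(Z_i,W_i)$ are independent over $i$. Conditioning on $Z$, we find that with probability at least $1-2e^{-x}$,

$$|\langle\Psi(Z),W\rangle|\le2\sqrt{\varphi x}\,\|b\|\,\|\Psi(Z)\|. \tag{4.1}$$

Now put $\Delta_i=V_i-\tilde V_i$, which is independent of $\varepsilon_i$. Since $Z_i-\tilde V_i=\varepsilon_i+\Delta_i$,

$$1-\chi_i\le2(1-\sqrt{\chi_i})\le2|\Delta_i|R(\varepsilon_i).$$

Consequently $\xi_i=(V_i-W_i)^2=(1-\chi_i)^2\Delta_i^2$ is at most both $\Delta_i^2$ and $4\Delta_i^4R(\varepsilon_i)^2$.

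The variable $\Delta_i/\|b\|$ is sub-Gaussian with constant $2\varphi$. For $t=c_0/\|b\|^2$, with $c_0>0$ small in terms of $\varphi$, it follows that

$$Ee^{t\xi_i}\le1+tE(\xi_ie^{t\xi_i})\le1+4t\,ER(\varepsilon_1)^2\,E(\Delta_i^4e^{t\Delta_i^2})\le1+C\|b\|^2.$$

By independence and Markov's inequality, with probability at least $1-e^{-x}$,

$$\|V-W\|^2\le C(n\|b\|^4+x\|b\|^2).$$

Combine this with (4.1) and the Cauchy–Schwarz inequality. ∎

### Appendix D

**Proof of Lemma 4** Since $w_\kappa\le1$, the function

$$G(z)=\|z\|^2-F(g+z)=\max_\kappa\{\|z\|^2-w_\kappa\|Q_\kappa(g+z)\|^2\}$$

is a maximum of convex quadratics, and $2A(z)$ is a subgradient of $G$ at $z$. Put $D(b)=G(\varepsilon-Ub)-G(\varepsilon)$. Then $D$ is convex, $D(0)=0$, and

$$M_0(b)-M_0(0)=-2b'U'\varepsilon+\|Ub\|^2-D(b).$$

Convexity gives $D(b)\ge-D(-b)$, so an upper bound on $D$ suffices. The subgradient inequality gives

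$$D(b)\le-2\langle A(\varepsilon-Ub),Ub\rangle. \tag{4.2}$$

Lemmas 1 and 2 give $\|U\|=O_P(\sqrt n)$ and

$$\|A(\varepsilon-Ub)\|=o_P(\sqrt n)(1+\|b\|). \tag{4.3}$$

*Case* (a). For each $S$ of size $s\ge1$, take a $1/2$-net $\mathcal N_S$ of the unit vectors supported in $S$, with at most $5^s$ points. Apply Lemma 3, with $\Psi=A$, at each point

$$b=2^jn^{-1/2}v,\qquad v\in\mathcal N_S,\quad j=0,1,\dots,$$

taking $x=B\{4^j+s\log(ep)\}$. The total exceptional probability is at most

$$\sum_{s\ge1}\sum_{j\ge0}3(5p)^s\exp[-B\{4^j+s\log(ep)\}].$$

This tends to zero as $B\to\infty$, uniformly in $n$. At the points with $\|b\|\le1$, (4.2) and (4.3) therefore give

$$D(b)\le o_P(1)\{4^j+s\log(ep)\}. \tag{4.4}$$

At the points with $\|b\|>1$, the Cauchy–Schwarz inequality gives $D(b)\le o_P(1)n\|b\|^2$, which is again (4.4).

Now let $b\ne0$ be arbitrary, with support $S$. Choose the least $j\ge0$ with $2^jn^{-1/2}\ge2\|b\|$, so that $4^j\le1+16n\|b\|^2$. The convex hull of $\mathcal N_S$ contains the ball of radius $1/2$ in $R^S$. Hence $b$ is a convex combination of points of $2^jn^{-1/2}\mathcal N_S$. Convexity of $D$ and (4.4) finish this case.

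*Case* (b). Put $z=\varepsilon-Ub$, $\kappa=\kappa(z)$, $s=\|b\|_0$ and $B_n^2=k_n+L_n+\rho_n$. Lemmas 1 and 2 give

$$\|A(z)-A_\kappa(\varepsilon)\|=\|(1-w_\kappa)Ub+w_\kappa P_\kappa Ub\|=o_P(\sqrt n)\|b\|,$$

$$\|A_\kappa(\varepsilon)\|\le O_P(B_n)+o_P(\sqrt n)\|b\|.$$

Condition on $\varepsilon$ and take a union bound over the knot sets and the columns of $U$. Simultaneously for all knot sets, every entry of $U'A_\kappa(\varepsilon)$ is then $O_P(\sqrt{L_n+\log p})\|A_\kappa(\varepsilon)\|$. By (4.2),

$$D(b)\le O_P(1)\sqrt{s(L_n+\log p)}\,\|b\|\{B_n+o_P(\sqrt n)\|b\|\}+o_P(n)\|b\|^2.$$

The hypotheses imply $(L_n+\log p)B_n^2=o(n\log n)$. They also imply $L_n=o(\sqrt{n\log n})$, whence $p(L_n+\log p)=o(n)$. The right side is therefore $o_P(1)(n\|b\|^2+s\log n)$. ∎

### Appendix E

**Proof of Lemma 5** Fix $b\ne0$ and put $s=\|b\|_0$. Let $y$ be either $g+\varepsilon-Xb$ or $g+\varepsilon-Ub$, and choose $v=\pm Hb$ so that $y+v$ is the other vector. It suffices to bound $F(y+v)-F(y)$ from above.

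Condition (2.2) implies $pq_n^{-2\alpha}\to0$. Condition (2.1) gives, for every $\kappa$ and $\ell$,

$$\|Q_{\kappa[\ell]}v\|\le\sqrt{cns}\,\ell^{-\alpha}\|b\|. \tag{4.5}$$

Now let $\kappa$ attain $F(y)$, and put $r=Q_\kappa y$. Comparing $\kappa$ with $\kappa_0[q_n]$, where $\kappa_0$ attains $\rho_n$, shows that

$$\|r\|=O_P(\sqrt n)(1+\|b\|).$$

Take an integer $\ell_0\le q_n$ that tends to infinity. Put $\ell_j=\min(2^j\ell_0,q_n)$, and let $J$ be the first index with $\ell_J=q_n$. Define $\kappa^0=\kappa[\ell_0]$ and $\kappa^{j+1}=\kappa^j[\ell_{j+1}]$, with associated projections $P^j$ and $Q^j$. Then $\kappa^J\in\Lambda^*$ and $|\kappa^j|-|\kappa|\le3c\ell_j$.

Minimality of $\kappa$ gives $w_\kappa\|r\|^2\le w_{\kappa^j}\|Q^jr\|^2$. By (3.1),

$$\|P^jr\|^2\le9c\ell_j\|r\|^2/n. \tag{4.6}$$

The spaces are nested, so

$$\langle Q^0y,v\rangle=\langle Q^Jy,v\rangle+\sum_{j<J}\langle P^{j+1}r,Q^jv\rangle.$$

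By (4.5), (4.6) and $\alpha>1/2$, the absolute value of the sum is at most

$$C\sqrt s\,\|r\|\|b\|\sum_{j<J}\ell_j^{1/2-\alpha}\le C\ell_0^{1/2-\alpha}\sqrt s\,\|r\|\|b\|=o_P(1)(n\|b\|^2+s).$$

For the remaining term, we claim that

$$\max_{\kappa'\in\Lambda^*}\max_j|\langle g+\varepsilon,Q_{\kappa'}h_j\rangle|=o_P(\sqrt n).$$

The part involving $g$ follows from the Cauchy–Schwarz inequality, (2.1) and (2.2). The square of the part involving $\varepsilon$ has expectation at most $\sigma^2\min\{n,p\,\#(\Lambda^*)\}\,cnq_n^{-2\alpha}=o(n)$. Here the bound $n$ comes from Cauchy–Schwarz, and the other from summing variances. This proves the claim.

Since $\|Q^Jv\|=o(\sqrt n)\|b\|$, we obtain

$$|\langle Q^Jy,v\rangle|\le o_P(\sqrt{ns})\|b\|+(\|Ub\|+\|Q^Jv\|)\|Q^Jv\|=o_P(1)(n\|b\|^2+s).$$

Altogether,

$$\langle Q^0y,v\rangle=o_P(1)(n\|b\|^2+s). \tag{4.7}$$

For the first assertion, choose $\ell_0=\min(q_n,s\lceil\sqrt{\log n}\,\rceil)$. Uniformly in $1\le s\le p$, we have $\ell_0\to\infty$, $s\ell_0^{-2\alpha}\to0$, $\ell_0=o(s\log n)$ and $\ell_0=o(n)$. Use $\kappa^0$ as a candidate for $y+v$. Then (3.1) gives

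$$F(y+v)-F(y)\le3c\ell_0\|r\|^2/n+2|\langle Q^0y,v\rangle|+\|Q^0v\|^2.$$

By (4.5) and (4.7), this is $o_P(1)(n\|b\|^2+s\log n)$.

For the second assertion, put $\delta_n^2=\max_{\kappa'\in\Lambda}\|Q_{\kappa'}H\|^2/n$, and let $\ell_0\to\infty$ so slowly that $\ell_0\delta_n^2\to0$. By (4.6) and (4.7),

$$\langle r,v\rangle=\langle Q^0y,v\rangle+\langle P^0r,Q_\kappa v\rangle=o_P(1)(n\|b\|^2+s).$$

Using $\kappa$ itself as a candidate gives $F(y+v)-F(y)\le2|\langle r,v\rangle|+n\delta_n^2\|b\|^2$, as required. ∎

### Appendix F

**Proof of Lemma 6** Fix $\delta\in(0,1)$ so small that

$$\theta=(1-\delta)^{-2}(\sqrt2+2\delta)^2(\tau+\delta)<1.$$

For $S\supsetneq S_0$ with $t=|S\setminus S_0|$, consider the vectors supported in $S$ with $b'\Sigma b=1$. They satisfy $\|b\|^2\le1/\lambda$, and they have a $\delta$-net, in the norm defined by $\Sigma$, of at most $(3/\delta)^{s_0+t}$ points. Put $x=(\tau+\delta)t\log n$, which is $o(n)$ uniformly in $t\le p$.

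Write $\varepsilon_i^{\le}=\varepsilon_i1(|\varepsilon_i|\le B)$ and $\varepsilon^{>}=\varepsilon-\varepsilon^{\le}$. By the law of large numbers, we can fix $B$ so that $2\sqrt{\varphi/\lambda}\,\|\varepsilon^>\|\le\delta\sigma\sqrt n$ with probability tending to one.

At a net point, the variables $\varepsilon_i^{\le}U_i'b$ are independent, centered and uniformly sub-Gaussian, with total variance at most $n\sigma^2$. Bernstein's inequality gives

$$P\{b'U'\varepsilon^{\le}>\sigma\sqrt{2nx}+Cx\}\le e^{-x}.$$

Conditioning on $\varepsilon$ gives

$$P\{b'U'\varepsilon^{>}>2\sqrt{\varphi x/\lambda}\,\|\varepsilon^>\|\}\le e^{-x}.$$

The sum of these probabilities over all $S$ and all net points is at most

$$\sum_{t\ge1}2p^t(3/\delta)^{s_0+t}n^{-(\tau+\delta)t}\to0.$$

Thus, with probability tending to one, $b'U'\varepsilon\le(\sqrt2+2\delta)\sigma\sqrt{nx}$ at every net point. Passing from the nets to the spheres costs the factor $(1-\delta)^{-1}$, and the lemma follows. ∎
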